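# The Uniformed Patroller Game with Unrestricted Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Uniformed Patroller Game, a Patroller defends $n$ locations from a central base. An Attacker waits at one location, sees her only when she is there, and needs $m$ undisturbed periods. Alpern, Chleboun and Katsikas solved the game for symmetric Markovian patrols. We allow the Patroller to commit to any random patrol, and the Attacker to use everything he has seen. Let $V$ be the largest interception probability that she can guarantee, conditional on an attack being launched. For all $n\ge2$ and $2\le m\le 2n$ we prove that $V=(m-1)/(2n+O(1))$, with an absolute, though large, implied constant. For odd $m$ the denominator lies between $2n$ and $2n+2$, and it equals $2n$ exactly when $m-1$ divides $2n$. For fixed odd $m$ it is $2n+O(n^{-1/2})$. None of the patrols that give these bounds stays at a location for two consecutive periods.

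## 1 Introduction

In the patrolling games of Alpern, Morton and Papadaki (2011), an attack occupies a node for $m$ consecutive periods and fails if the Patroller comes there in one of them. Alpern, Chleboun and Katsikas (2019), referred to below as ACK, let the Attacker watch his location before he begins. Their Patroller moves on a star, whose center $C$ is her base and whose $n$ ends are the locations. She follows a Markov chain that treats all locations alike. The main theorem of ACK says that she should leave a location immediately, and that he should attack in the second period of her absence. A journal version is Alpern, Chleboun, Katsikas and Lin (2022).

This paper removes the restriction on the Patroller. Once she has memory, the time since her last visit no longer summarizes what the Attacker knows. We therefore let him act on his entire record of presences and absences.

To see the main difficulty, take $m=2$. A Patroller who never pauses visits locations only in periods of one parity. A single sighting reveals that parity, and the Attacker then wins with certainty. A return after an odd number of periods requires a pause, as in Table 1. For large $n$, the optimal Markovian Patroller hides her parity by spending about a third of her time on pauses. We show that a fraction $O(1/n)$ is enough, however long the Attacker watches.

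| Period | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Patroller | $A$ | $C$ | $E$ | $C$ | $C$ | $E$ | $C$ | $A$ |
| Record at $A$ | 1 | 0 | 0 | 0 | 0 | 0 | 0 | 1 |

*Table 1: One pause permits odd return times at both locations $A$ and $E$.*

Our main result (Theorem 1) determines the value to within a bounded change in the number of locations. There is an absolute constant $K$ such that
$$\frac{m-1}{2n+K}\le V(n,m)\le\frac{m-1}{2n-1}\qquad(n\ge2,\ 2\le m\le2n).$$
The relative error is thus $O(1/n)$, uniformly in $m$. For odd $m$ we narrow the denominator to the range $[2n,2n+2]$ and find exactly when it equals $2n$. For fixed odd $m$ we show that its excess over $2n$ tends to zero. For even $m$ our proof gives $K=2\cdot10^5$, so that bound is of interest for large $n$.

The closest earlier work on memory in this game is Section 3.5 of Alpern and Katsikas (2019). For $n=3$ and $m=2$, they find numerically that one period of memory raises the value from about $0.101$ to about $0.136$. Lin (2019) defends a perimeter against an observing Attacker by using independent trials spaced one attack duration apart. We use this idea at each location. Our task is to make a single walk produce such trials at all $n$ locations at once.

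Brázdil et al. (2015) consider an Attacker who sees every move. On a complete graph with $n$ nodes and attack length $j$, they prove the upper bound $j/n$, and attain it when $j$ divides $n$. The patrol in Proposition 2 is theirs, transferred to the star. Kempe, Schulman and Tamuz (2018) study evenly spaced random schedules against an Attacker who does not observe the patrol. John et al. (2026) add memory to patrols by lifting Markov chains. Two standard tools also enter our proofs: systematic sampling (Madow, 1949), and rounding by sampling and discarding conflicts (see Chekuri, Vondrák and Zenklusen, 2014). We prove the versions that we need.

Section 2.1 gives the upper bounds. Sections 2.2 and 2.3 treat odd $m$, and Section 2.4 treats even $m$. Theorem 1 is assembled in Section 2.5. Section 2.6 measures the cost of the uniform and the gain from memory, and Section 3 concludes.

## 2 Analysis

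Throughout, $n\ge2$, $m\ge2$ and $L=m-1$. A *patrol* is any random sequence $X_1,X_2,\dots$ of nodes of the star in which consecutive terms are equal or adjacent. A *stay* is a maximal run of periods at one location. A patrol is *reflecting* if every stay lasts one period.

A *record* of length $t\ge1$ at location $i$ is an event $h$ that specifies, for each $s\le t$, whether $X_s=i$. It is *admissible* if it specifies $X_t\ne i$. After an admissible record the Attacker may attack during periods $t,\dots,t+L$. A patrol *guarantees* $v$ if
$$\Pr\bigl(h,\text{ and }X_s=i\text{ for some }s\in(t,t+L]\bigr)\ \ge\ v\Pr(h)\tag{1}$$
for all $i$, all $t$ and all admissible records $h$ of length $t$ at $i$.

The value $V(n,m)$ is the largest $v$ that some patrol guarantees. The maximum exists because the laws of patrols form a weakly compact set and the conditions (1) are closed.

Thus the Attacker knows the law of the patrol and may use any stopping rule, and the payoff is the probability of interception given that he attacks. For a Markovian patrol of ACK started at $C$, (1) says precisely that every delay is intercepted with probability at least $v$. A reflecting patrol intercepts every attack on the base, so allowing such attacks would change none of our bounds.

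If $m\ge2n$, visiting the locations cyclically gives $V=1$. We therefore assume $m\le2n$.

### 2.1 Upper bounds

The *prompt attack* at $(i,t)$ begins in the first period from $t$ onward in which the Patroller is away from $i$. We call it *foiled* if it is intercepted or never begins.

**Proposition 1.** *We have $V(n,m)\le(m-1)/(2n-1)$. If $m=2j+1$, then $V(n,m)\le j/n$. In that case the prompt attack at a uniformly random location is foiled with probability at most $j/n$, whatever the patrol.*

*Proof.* Suppose that a patrol guarantees $v$. Call period $s$ an arrival if $X_{s-1}=C\ne X_s$. Let $\alpha\le(H+1)/2$ be the expected number of arrivals in periods $2,\dots,H+1$.

Sum (1) over all locations and all admissible records of lengths $t\le H$. Each pair $(i,t)$ counted on the left can be charged to an arrival at $i$ in $(t,t+L]$. No arrival is charged more than $L$ times, so the left side is at most $L(\alpha+L)$.

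In every period the Patroller is away from at least $n-1$ locations, and just before an arrival she is away from all $n$. So the right side is at least $v((n-1)H+\alpha)$. Hence
$$v\le\frac{L\alpha}{(n-1)H+\alpha}+\frac{L^2}{(n-1)H}.$$
The first term increases with $\alpha$. Letting $H\to\infty$ gives $v\le L/(2n-1)$.

Now let $L=2j$. Any $L$ consecutive periods meet at most $j$ stays, since stays are separated by periods at the base. Let $N_t$ be the number of locations $i$ for which the prompt attack at $(i,t)$ is foiled. There are two cases.

(a) If $X_t=C$ or $X_t=X_{t+1}$, every location counted by $N_t$ is visited in $(t,t+L]$.

(b) Otherwise $X_t\ne C=X_{t+1}$, and every location counted by $N_t$ is visited in $(t+1,t+1+L]$.

So $N_t\le j$ on every path. By (1), each prompt attack is foiled with probability at least $v$. Therefore $nv\le\mathbb E N_t\le j$. ∎

### 2.2 Odd attack duration: the exactly solvable case

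**Proposition 2.** *Let $m=2j+1<2n$. Then $V(n,m)=j/n$ if and only if $j$ divides $n$.*

*Proof.* Suppose that $j$ divides $n$. Following Brázdil et al. (2015), split the locations into $j$ equal groups. The Patroller is at the base in odd periods. In even periods she takes the groups in cyclic order, each time visiting an independent, uniformly chosen member. Any $2j$ consecutive periods contain one draw from each group, so this patrol guarantees $j/n$.

Conversely, suppose that a patrol guarantees $v=j/n<1$. The conditions (1) are preserved by deleting initial periods, by mixing patrols and by taking weak limits. Taking a limit point of the averages of the shifted patrols, we may assume that the patrol is stationary.

Equality now holds in $nv\le\mathbb EN_t\le j$. Hence $N_t=j$ almost surely, every prompt attack almost surely begins, and (1) holds with equality for every admissible record. In particular, every stay ends and every location is visited infinitely often.

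Suppose that a stay at $i$ ends in period $s\ge2$, and let the next one begin in period $s+T$. Period $s-1$ falls under case (a) above. Since $N_{s-1}=j$, the at most $j$ stays that meet $[s,s+L-1]$ are at $j$ different locations. Thus $T\ge L$.

Condition on the record at $i$ through period $s+1$, and put $F(t)=\Pr(T>t)$. Equality in (1) gives $F(t+L)=(1-v)F(t)$ for $t\ge1$. Since $F=1$ on $\{1,\dots,L-1\}$, it follows that
$$F(t)=(1-v)^r\qquad\text{for } r\ge0\text{ and } rL+1\le t\le rL+L-1 .$$
Therefore $T\in\{kL,kL+1\}$, where $k$ is geometric with mean $1/v$. This holds for every past record, so the successive values of $k$ at location $i$ are independent.

Number all stays of the patrol consecutively, and let $g$ be the difference between the numbers of these two stays at $i$. Then $T\ge2g$, so $g\le jk$. The mean of $jk$ is $n$. By the strong law of large numbers, the stays at each location have lower density at least $1/n$ among all stays. There are $n$ locations, so each has density exactly $1/n$.

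The long-run averages of $g$ and $jk$ are therefore equal, and the returns with $g\ne jk$ have density zero. By stationarity, the probability that a stay ends in period $s$ with $j\nmid g$ does not depend on $s$. By bounded convergence, this probability is zero.

Almost surely, then, the numbers of the stays at any one location lie in a single residue class modulo $j$. Each class has density $1/j$ and is a disjoint union of sets of density $1/n$. Hence $j$ divides $n$. ∎

### 2.3 Odd attack duration: arbitrary $n$

When $j$ does not divide $n$, we let the locations drift from one group to the next. We first need a variant of systematic sampling.

**Lemma 1.** *Let $2\le j\le N-2$ and $v=j/N$. There is a random $j$-element set $Z\subseteq\{1,\dots,N\}$ such that*

1. *$\Pr(c\in Z)=v$ for every $c$;*
2. *$\bigl||Z\cap[1,c]|-cv\bigr|<1$ for $c=0,1,\dots,N$;*
3. *the events $1\in Z$ and $N\in Z$ are independent.*

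*Proof.* Taking complements replaces $j$ by $N-j$ and preserves the three properties. So assume $w=N/j\ge2$, and let $\alpha=w-\lfloor w\rfloor$.

We place a uniform point $y_k$ in each interval $[(k-1)w,kw)$, for $1\le k\le j$. Take $\theta$ uniform on $[0,w)$ and set $y_k=(k-1)w+\theta$ for $k\ge2$. Independently, toss a coin that shows heads with probability $1/w$. On heads, take $y_1$ uniform on $[0,1)$. On tails, take it uniform on $[1,w)$, coupled with $\theta$ so that the events $y_1\ge\lfloor w\rfloor$ and $\theta<1-\alpha$ are disjoint. Such a coupling exists because their probabilities satisfy
$$\frac{\alpha}{w-1}+\frac{1-\alpha}{w}\le1 .$$

No interval $[c-1,c)$ receives two points. Let $Z$ be the set of $c$ for which it receives one. The points have intensity $1/w$, which gives property 1. The number of points in $[0,c)$ is $\lfloor c/w\rfloor$ or $\lceil c/w\rceil$, which gives property 2. Finally, the coin decides whether $1\in Z$, while $\theta$ decides whether $N\in Z$. ∎

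From now on we call $[c-1,c)$ *cell $c$*, for each integer $c$. It belongs to the location congruent to $c$ modulo $n$. Every interval of length $n+1$ contains a whole cell of each location.

**Proposition 3.** *If $m=2j+1<2n$, then a reflecting patrol guarantees $j/(n+1)$.*

*Proof.* The case $j=1$ follows from Proposition 2. Otherwise let $N=n+1$ and $v=j/N$. Place independent copies of the set of Lemma 1 on $\{1,\dots,N\}$, $\{N+1,\dots,2N\}$, and so on, and call their union $Z$. In period $2k$ the Patroller visits the owner of the $k$th smallest cell in $Z$. In odd periods she is at the base.

By property 2, if cell $c$ has rank $k$ in $Z$, then
$$(c-1)v<k<cv+1.\tag{2}$$

Fix a record of length $t$ at $i$, and let $a=\lfloor t/2\rfloor$. The periods $(t,t+L]$ contain the visits of ranks $a+1,\dots,a+j$. The interval $[a/v,(a+j)/v]$ has length $n+1$, so it contains a whole cell $c$ of location $i$. If $c\in Z$, then (2) places its rank between $a+1$ and $a+j$, and the attack is intercepted.

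Also by (2), no cell from $c$ onward can have rank at most $a$. So the record is determined by which of the cells $c-n,c-2n,\dots$ lie in $Z$, and by their ranks. These cells belong to earlier copies, except when $c$ is the last cell of a copy and $c-n$ is the first. The rank of a first cell, if it is chosen, is fixed. By property 3, the event $c\in Z$ is therefore independent of the record. It has probability $v$. ∎

For fixed $m$, almost all of the remaining loss can be recovered.

**Proposition 4.** *Fix $m=2j+1$. As $n\to\infty$, a reflecting patrol guarantees $j/n-O(n^{-5/2})$.*

*Proof.* Write $n=j\ell+r$. By Proposition 2 we may assume $0<r<j$. Form $j$ groups of $\ell$ locations, and call the other $r$ locations *spare*. Put $\rho=rj/n$ and $\eta=n^{-1/2}$, and take $n$ so large that $\ell\ge2$ and $\rho<\eta$.

Visits take place in even periods and are arranged in rounds of $j$. Let $W_0$ be uniform on $\{1,\dots,j\}$. Each round $k\ge1$ is independently a *reset* with probability $\eta$. At a reset $W_k$ is drawn afresh uniformly, and otherwise $W_k=W_{k-1}$. Visit $c$ of round $k$ is *shared* if that round is a reset or $W_k=c$. Given these choices, the visits are independent:

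- An unshared visit $c$ goes to a uniform member of group $c$.
- A shared visit $c$ goes to each spare location with probability $j/n$, and to each member of group $c$ with probability $(1-\rho)/\ell$.

Position $W_k$ is shared in both rounds $k$ and $k+1$. Hence any $j$ consecutive visits include a shared one, and (1) holds with $v=j/n$ at each spare location.

Now fix a member of group $c$. Let $\pi_k$ be the probability that $W_k=c$, given the record at this location through round $k$. Each of the two possible observations in a round has probabilities in the shared and unshared cases that differ by a factor of at most $1/(1-\rho)$. For an absence this uses $1+\rho/(\ell-1)\le1/(1-\rho)$. Bayes' rule gives
$$\pi_{k+1}\le\frac{(1-\eta)\pi_k+\eta/j}{1-\rho}.$$
Starting from $\pi_0=1/j$, induction shows that
$$\pi_k\le\pi^*:=\frac{\eta}{j(\eta-\rho)}=\frac1j+O(n^{-1/2}).$$

After any record, the next visit in position $c$ occurs within $L$ periods, and it is shared with probability at most $\eta+\pi^*$. The interception probability is therefore at least
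$$\frac{1-\rho(\eta+\pi^*)}{\ell}=\frac{1-\rho/j}{\ell}-O(n^{-5/2})=\frac jn-O(n^{-5/2}).\qquad∎$$

### 2.4 Even attack duration

Now $L$ is odd, and the Patroller must hide her parity. We first prescribe what an observer at each location should see. We then construct one walk that has exactly these laws as its marginals.

Until Proposition 5, assume
$$n\ge10^5,\qquad M=2\lfloor n/20000\rfloor,\qquad L\le M .$$
Then $M$ is even and $n/12000<M\le n/10^4$. Set
$$w=\begin{cases}n,&L=1,\\ (n+1)/L,&L\ge3,\end{cases}\qquad\beta=\frac1{4M},\qquad p=\frac{1-\beta}{2w}.$$

Associate period $t$ with the interval $I_t=[(t-1)w,tw)$. Each cell independently makes a *request* with probability $p$. To do so, it picks a uniform point of itself and requests the period whose interval contains that point.

Independently of the requests, choose *breaks* $0=b_0<b_1<\cdots$, with independent increments uniform on $\{M,\dots,2M-1\}$.

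The prescribed process at location $i$ is the $0$–$1$ sequence $Y_i$ defined as follows. Put $Y_i(0)=0$. For $t\ge1$, put $Y_i(t)=1$ exactly when a cell of $i$ requests $t$, period $t$ is not a break, and $Y_i(t-1)=0$.

**Lemma 2.** *Suppose that for every $i$ the sequence $(\mathbf 1\{X_t=i\})_{t\ge1}$ has the law of $Y_i$. Then the patrol $X$ guarantees $p(1-2/M)$.*

*Proof.* Fix an admissible record $h$ of $Y_i$, of length $t$ and positive probability. We claim that
$$\Pr(s\text{ is a break}\mid h)\le2/M\qquad\text{for every }s>t.\tag{3}$$

If $s$ is a break, the preceding break lies in $[s-2M+1,s-M]$. This interval contains at most one break. It therefore suffices to prove the bound after conditioning also on the sequence of breaks up to a break $b$ in this interval.

Before we condition on $h$, the next break $u$ is uniform on $M$ consecutive periods, one of which is $s$. All later breaks exceed $s$ and do not affect $h$. Let $\lambda(u)$ be the probability of $h$ given $u$ and the earlier breaks.

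If $u>t$, then $\lambda(u)=\lambda(s)$. If $u\le t$ and $h$ shows an absence at $u$, then $\lambda(u)\ge\lambda(s)$, because adding a break where $Y_i$ is already zero leaves $Y_i$ unchanged. The record has no two consecutive presences, so at least $M/2$ values of $u$ satisfy $\lambda(u)\ge\lambda(s)$. Bayes' rule gives (3).

The set $I_{t+1}\cup\dots\cup I_{t+L}$ contains a whole cell of $i$. For $L\ge3$ this holds because its length is $n+1$, and for $L=1$ because it consists of $n$ whole cells. The request of this cell is independent of $h$ and the breaks. By (3), with conditional probability at least $p(1-2/M)$ it requests a period $s\in(t,t+L]$ that is not a break. Then $Y_i(s)=1$ or $Y_i(s-1)=1$. Since $Y_i(t)=0$, the attack is intercepted in both cases. ∎

We use the following rounding lemma to make the prescribed visits compatible.

**Lemma 3.** *Let the nonempty edges $e$ of a finite hypergraph have weights $x_e\ge0$. Suppose that $\sum_{e\ni z}2^{|e|}x_e\le1/2$ for every vertex $z$. Then there is a random family of pairwise disjoint edges that contains each $e$ with probability exactly $x_e$.*

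*Proof.* Mark each edge independently with probability $y_e=2^{|e|}x_e$. Retain a marked edge if it meets no other marked edge. The probability that $e$ is retained is at least
$$y_e\prod_{z\in e}\prod_{f\ni z}(1-y_f)\ \ge\ y_e2^{-|e|}=x_e .$$
Now discard each retained edge with the probability needed to give equality. ∎

The next lemma is the main step. Let $J$ be the set of periods strictly between two successive breaks, so that $L\le M-1\le|J|<2M$. Given the breaks, let $\mu_i$ be the law of $\{t\in J:Y_i(t)=1\}$.

**Lemma 4.** *There are random sets $S_1,\dots,S_n\subseteq J$, with respective laws $\mu_1,\dots,\mu_n$, which are pairwise disjoint and whose union contains no two consecutive periods.*

*Proof.* Let $q_{it}$ be $p$ times the total length of the parts of the cells of $i$ that lie in $I_t$. Each cell makes at most one request, and different cells are independent. Hence
$$\sum_iq_{it}=pw\le\frac12,\qquad\sum_{S\ni t}\mu_i(S)\le q_{it},\qquad\mu_i(S)\le\prod_{t\in S}q_{it}.\tag{4}$$
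Since $p\le L/(2n)$, summing over any $x\ge L/2$ consecutive periods gives
$$\sum_tq_{it}\le p\Bigl(\frac{xw}n+1\Bigr)\le\frac{2x}n.\tag{5}$$

If $\mu_i(S)>0$, then distinct elements of $S$ differ by at least $\max(2,L/2)$. The bound $2$ holds by the definition of $Y_i$. For $L\ge3$, points in different cells of $i$ are more than $n-1=Lw-2\ge(L-1)w$ apart, so their periods differ by at least $L-1$.

*Step 1: most locations fall into interchangeable groups.* For a residue $c$ modulo $L$, let $R_c$ be the set of locations $i$ with the following property. For $t\in J$, the interval $I_t$ contains a whole cell of $i$ if $t\equiv c$, and meets no cell of $i$ otherwise. No $I_t$ meets two cells of one location. So all members of $R_c$ have the same law $\mu_i$, and this law uses only periods congruent to $c$. Call a location *regular* if it lies in some $R_c$.

If $L=1$, all $w=n$ locations are regular. Suppose $L\ge3$. Among the integers congruent to $c$, let $t_0$ be the last before $J$ and $t_0+kL$ the first after $J$. Then $k\le2M/L+2$, and
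$$I_{t_0+aL}=I_{t_0}+a(n+1).$$
Delete an initial segment of length $k$ from $I_{t_0}$, and take any cell in what remains. Its translate by $an$ lies in $I_{t_0+aL}$ for $0\le a\le k$. These translates are successive cells of one location, which therefore lies in $R_c$. There are at least $w-k-2$ such cells, and they have different owners.

Since $(2M/L+4)/w\le6M/n<10^{-3}$, for every $L$ we obtain $|R_c|\ge0.999\,w$. In particular, $|R_c|$ exceeds the number of periods of $J$ congruent to $c$. Also, for $t\in J$ with $t\equiv c$,
$$\sum_{i\text{ not regular}}q_{it}=p(w-|R_c|)\le\frac1{2000}.\tag{6}$$

*Step 2: a random pattern of available periods.* Choose $\sigma$ uniformly from $\{0,1\}$. Independently, form a set $D$ of *switches* by including each period of $J$ independently with probability $\beta$. Write $\omega=(\sigma,D)$. Call $t\in J$ *available* if $t\notin D$ and
$$t+\sigma+|\{u\in D:u<t\}|\quad\text{is even.}$$
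No two consecutive periods are available, and each period is available with probability $(1-\beta)/2=pw$. Since $|J|\beta\le1/2$, we have
$$\Pr(\omega)\ge\beta^{|D|}/4.\tag{7}$$

An *item* is a pair $(i,S)$ with $S\ne\emptyset$ and $\mu_i(S)>0$, excluding the pairs in which $i$ is regular and $|S|=1$.

For an item, define a distribution $\nu_S$ on patterns as follows. For each pair of successive elements $s<s'$ of $S$ with odd difference $\delta$, put one switch at an independent uniform integer of $[s+\delta/3,\,s+2\delta/3]$. As $\delta\ge3$, there are at least $\lfloor\delta/3\rfloor\ge\delta/5$ choices. Use no other switches, and choose $\sigma$ so that the first element of $S$ is available. Then all of $S$ is available.

Define
$$x_{i,S}(\omega)=\frac{\mu_i(S)\,\nu_S(\omega)}{\Pr(\omega)}.$$
This weight vanishes unless all of $S$ is available, and its mean over $\omega$ is $\mu_i(S)$.

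*Step 3: packing the items.* Fix $\omega$. Regard an item as the edge $\{i\}\cup S$ of a hypergraph whose vertices are the locations and the periods. We check the hypothesis of Lemma 3.

For $s<s'$ in $J$, let $\delta=s'-s$. If $\delta$ is even, put $\kappa(s,s')=1$. If $\delta$ is odd, put $\kappa(s,s')=20M/\delta$ provided that $\delta\ge L/2$, there is exactly one switch strictly between $s$ and $s'$, and this switch lies in the closed middle third. In all other cases put $\kappa(s,s')=0$. By (4) and (7), an item with $S=\{s_1<\dots<s_k\}$ satisfies
$$2^{k+1}x_{i,S}(\omega)\le8\prod_{a=1}^k(2q_{is_a})\prod_{a=1}^{k-1}\kappa(s_a,s_{a+1}).\tag{8}$$

We claim that, for all $i$ and all $s\in J$,
$$\sum_{s'\in J,\ s'>s}2q_{is'}\,\kappa(s,s')\le\frac{168M}n<\gamma:=\frac1{50}.\tag{9}$$
By (5), the even differences contribute at most $8M/n$. If any odd difference contributes, let $d$ be the distance from $s$ to the first switch after it. Every contributing odd difference satisfies $3d/2\le\delta\le3d$, and in particular $3d\ge L/2$. Applying (5) to the $3d$ periods after $s$ bounds their total contribution by
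$$2\cdot\frac{6d}n\cdot\frac{40M}{3d}=\frac{160M}n .$$
This proves (9). The same bound holds for the sum over $s'<s$, by symmetry.

To sum (8) over the sets containing a given period $t$, build each set outward from $t$. By (9), the extensions on each side contribute a factor of at most $1+\gamma+\gamma^2+\cdots$. The sum for location $i$ is thus at most $16q_{it}(1-\gamma)^{-2}$. The singleton $\{t\}$ accounts for the term $16q_{it}$ of this bound, and that term is absent when $i$ is regular. By (4) and (6), the total at the vertex $t$ is at most
$$8\bigl((1-\gamma)^{-2}-1\bigr)+\frac{16}{2000}<\frac12 .$$
At the vertex $i$, build each set from its first element. By (5) and (9), the total there is at most $16(4M/n)/(1-\gamma)<1/2$.

Apply Lemma 3 for each $\omega$. We obtain items that have distinct locations and disjoint sets of available periods. After averaging over $\omega$, each item $(i,S)$ is chosen with probability exactly $\mu_i(S)$. When it is chosen, give the set $S$ to location $i$.

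*Step 4: single visits to regular locations.* Call a period *free* if it is available and lies in no chosen item. For $t\equiv c$, (4) gives
$$\Pr(t\text{ is free})=pw-\sum_{\text{items }(i,S):\ t\in S}\mu_i(S)\ \ge\ \sum_{i\in R_c}\mu_i(\{t\}).$$
Thin the free periods at random, so that the probability that $t$ is kept equals the right side.

Give the kept periods congruent to $c$, one each, to distinct members of $R_c$ that have received no set. There are enough such members. Indeed, each member that already has a set uses at least one period congruent to $c$, and $|R_c|$ exceeds the number of these periods. All remaining locations receive the empty set. Finally, permute the sets within each $R_c$ uniformly at random.

For $i\in R_c$ and $S\ne\emptyset$, the expected number of members of $R_c$ that hold exactly $S$ is $|R_c|\mu_i(S)$. After the permutation, location $i$ therefore holds $S$ with probability $\mu_i(S)$. For locations that are not regular, this was shown in Step 3. The empty set then has the correct probability as well. The sets are disjoint and consist of available periods, which completes the proof. ∎

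**Proposition 5.** *Let $n\ge10^5$, and let $m\le2n$ be even. Then a reflecting patrol guarantees*
$$\frac{m-1}{2n+2}\Bigl(1-\frac{27000}n\Bigr).$$

*Proof.* Take $M$ as above, and suppose first that $L\le M$. The Patroller draws the breaks, and then applies Lemma 4 independently between each pair of successive breaks. She visits $i$ in the periods of the sets $S_i$, and is at the base otherwise. She is at the base at every break, so this is a reflecting patrol.

Given the breaks, the restrictions of $Y_i$ to the different sets $J$ are independent. This is because $Y_i$ vanishes at breaks, and a cell meets at most two intervals $I_t$, which are then consecutive. The visits to $i$ therefore have exactly the law of $Y_i$. By Lemma 2, the patrol guarantees
$$p\Bigl(1-\frac2M\Bigr)\ge\frac L{2n+2}\Bigl(1-\frac9{4M}\Bigr).$$

If $L>M$, she uses the patrol of Proposition 3 for the odd duration $m-1$. Lengthening an attack cannot reduce its interception probability, so this patrol guarantees
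$$\frac{L-1}{2n+2}\ge\frac L{2n+2}\Bigl(1-\frac1M\Bigr).$$
In both cases the result follows from $M>n/12000$. ∎

### 2.5 The value for all $m$ and $n$

**Theorem 1.** *Let $n\ge2$ and $2\le m\le2n$.*

1. *With $K=2\cdot10^5$,*
$$\frac{m-1}{2n+K}\le V(n,m)\le\frac{m-1}{2n-1}.$$
2. *If $m$ is odd, then*
$$\frac{m-1}{2n+2}\le V(n,m)\le\frac{m-1}{2n}.$$
*Equality holds on the right if and only if $m-1$ divides $2n$. In that case the prompt attack at a uniformly random location holds every patrol to the value.*
3. *For fixed odd $m$, we have $V(n,m)=\dfrac{m-1}{2n}-O(n^{-5/2})$ as $n\to\infty$.*

*All the lower bounds are guaranteed by reflecting patrols.*

*Proof.* The upper bounds are Proposition 1. Parts 2 and 3 follow from Propositions 1–4, and part 2 gives part 1 for odd $m$. It remains to prove the lower bound in part 1 for even $m$.

If $n\ge10^5$, this follows from Proposition 5, since
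$$(2n+K)\Bigl(1-\frac{27000}n\Bigr)\ge2n-54000+0.73K\ge2n+2 .$$

If $n<10^5$ and $m\ge4$, Proposition 3 for duration $m-1$ gives the guarantee
$$\frac{m-2}{2n+2}\ge\frac{m-1}{3n+3}\ge\frac{m-1}{2n+K}.$$

If $n<10^5$ and $m=2$, use the reflecting Markov chain that starts at $C$, remains there with probability $1/2$, and otherwise moves to a uniform location. From every node it moves to $C$ with probability at least $1/2$. So after any admissible record it is at $C$ with probability at least $1/2$. It therefore guarantees $1/(4n)\ge1/(2n+K)$. ∎

The uniform relative error $O(1/n)$ is of the best possible order for a formula $(m-1)/f(n)$. Indeed, $(m-1)/V(n,m)$ equals $2n$ when $m=3$, and equals $2n-1$ when $m=2n$.

### 2.6 The cost of the uniform and the gain from memory

Let $\tilde V$ be the value when the Attacker sees nothing and simply chooses a location and a starting period. Then $\tilde V=m/(2n)$ for $2\le m\le2n$; compare Alpern, Morton and Papadaki (2011). The cyclic tour with a uniform phase achieves this probability. Conversely, the numbers of stays that meet $[1,m]$ and $[2,m+1]$ sum to at most $m$. So attacking a random location in a random one of these two intervals gives the matching bound.

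Theorem 1 now gives the following comparison.

**Proposition 6.** *Uniformly for $2\le m\le2n$,*
$$\frac{\tilde V-V}{\tilde V}=\frac1m+O\Bigl(\frac1n\Bigr).$$

For Markovian patrols, ACK found a limiting relative loss of $1/m$ for fixed odd $m$, but a loss of $3/4$ for $m=2$. Memory removes this difference between the parities, up to an error of order $1/n$.

We can also compare $V$ with the Markovian values computed by ACK.

- For $m=2$ and $m=4$, those values are asymptotic to $1/(4n)$ and about $1.0944/n$. Memory multiplies them by factors that tend to $2$ and to about $1.37$.
- For $m=3$, the Markovian value is $1/n$. By Theorem 1, the random walk is optimal among all patrols.
- For $m=5$, the Markovian value is $2/n-1/n^2$. It is strictly below $V$ for every even $n\ge4$ and for all sufficiently large odd $n$.
- For $m=2j+1$ with $7\le m<2n$, the Markovian value $1-(1-1/n)^j$ is strictly below $j/(n+1)$, and hence below $V$. For $j=3$ this is the inequality $3n^3-2n+1<3n^3$. It extends to larger $j$ because $(1-(1-1/n)^j)/j$ decreases in $j$.

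## 3 Conclusion

We have determined the value of the Uniformed Patroller Game on a star, with no restriction on memory, up to a bounded change in the number of locations. The bound holds simultaneously for all attack durations $2\le m\le2n$. The game is solved exactly when $m$ is odd and $m-1$ divides $2n$. The recommendation of ACK to leave each location immediately remains optimal in those cases. In all cases it costs at most a fraction $O(1/n)$ of the value.

We have not found the exact value in the remaining cases with $m<2n$. Nor have we tried to optimize $K$, and for $m=2$ and small $n$ our lower bound does not improve on the Markovian patrol. For fixed odd $m$, the excess $(m-1)/V(n,m)-2n$ tends to zero. For fixed even $m$ we have shown that it is bounded. It would be interesting to know whether it converges, and to what limit.

## References

Alpern, S., Chleboun, P. and Katsikas, S. (2019). The Uniformed Patroller Game. arXiv:1908.07366.

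Alpern, S., Chleboun, P., Katsikas, S. and Lin, K. Y. (2022). Adversarial patrolling in a uniform. *Operations Research*. doi:10.1287/opre.2021.2152.

Alpern, S. and Katsikas, S. (2019). The Uniformed Patroller Game. arXiv:1908.01859.

Alpern, S., Morton, A. and Papadaki, K. (2011). Patrolling games. *Operations Research* 59(5), 1246–1257.

Brázdil, T., Hliněný, P., Kučera, A., Řehák, V. and Abaffy, M. (2015). Strategy synthesis in adversarial patrolling games. arXiv:1507.03407.

Chekuri, C., Vondrák, J. and Zenklusen, R. (2014). Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing* 43(6), 1831–1879.

John, Y., Díaz-García, G., Marden, J. R. and Bullo, F. (2026). Deceptive stochastic patrolling via Markov chain lifting. arXiv:2610.10903.

Kempe, D., Schulman, L. J. and Tamuz, O. (2018). Quasi-regular sequences and optimal schedules for security games. *Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms*, 1625–1644.

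Lin, K. Y. (2019). Optimal patrol of a perimeter. arXiv:1905.03600.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20(3), 333–354.
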